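# THE LIMITS OF EXTRAPOLATION IN A MODIFIED BARRIER FUNCTION METHOD FOR ANALYTIC NONDEGENERATE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Jittorntrum and Osborne weight the logarithmic barrier by the latest multiplier estimates, and recommend this method for extrapolation even on nondegenerate problems. We show that, asymptotically, it extrapolates less well than the classical method. Suppose that $k$ exact minimizations are made, the barrier parameter being divided by $c>1$ each time. Let $\alpha_m$ be the supremum of the $\alpha$ for which some procedure, linear or not, has error at most $c^{-\alpha k^2+o(k^2)}$ on all analytic, regular, nondegenerate problems with $m$ constraints on which the method converges. The procedure may use the minima, the multiplier estimates, and function values and gradients at the minima. We prove that $\alpha_m\leqslant 3/8$ for $m\geqslant3$, and that $\alpha_m=\frac14+\frac1{4m}+O(m^{-2})$. The classical method achieves $\frac12$. The lower bound on the error holds for almost every member of an explicit family of well scaled, strongly convex problems.

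## 1. Introduction

Jittorntrum and Osborne [8] solve the mathematical programming problem (MPP)

$$\min f(\mathbf x)\quad\text{subject to}\quad g_i(\mathbf x)\geqslant0,\quad i=1,\ldots,m,\tag{1.1}$$

by taking $\mathbf x^{(k)}$, $k=1,2,\ldots$, to minimize

$$f(\mathbf x)-r_k\sum_{i=1}^m u_i^{(k-1)}\log g_i(\mathbf x),\tag{1.2}$$

and then setting

$$u_i^{(k)}=r_ku_i^{(k-1)}/g_i(\mathbf x^{(k)}).\tag{1.3}$$

Here $r_k=r_0q^k$ with $q=1/c\in(0,1)$, and we take $\mathbf u^{(0)}=\mathbf 1=(1,\ldots,1)$. Dividing $f$, the $g_i$ and the $r_k$ by $r_0$ leaves the iterates unchanged, so we assume $r_0=1$. The classical barrier method [4] keeps all the weights equal to 1.

The main theorem of [8] gives $O(r_k)$ convergence for degenerate problems. A second conclusion of that paper is that (1.2), (1.3) should also be preferred for nondegenerate problems when the minima are extrapolated to $r=0$. The weights compensate for disparate multipliers, and the minima approach a smooth trajectory faster than any power of $r_k$ [8, Theorem 2.2]. This justifies extrapolation of every fixed order. We ask how much accuracy is available when neither the order nor the form of the extrapolation is restricted.

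DEFINITION. *The MPP is* admissible *if $(\mathbf x^{(k)},\mathbf u^{(k)})$ converges to a Kuhn–Tucker pair $(\mathbf x^*,\mathbf u^*)$ such that the problem functions are real analytic near $\mathbf x^*$, the active constraints have independent gradients and positive multipliers, and the second-order sufficiency conditions hold.*

Apart from analyticity, these are the assumptions of the nondegenerate case in [8].

DEFINITION. *A* procedure *is a sequence of Borel maps, the $k$th of which estimates $\mathbf x^*$ from $\mathbf x^{(j)}$, $\mathbf u^{(j)}$ and the values and gradients of $f$ and the $g_i$ at $\mathbf x^{(j)}$, $1\leqslant j\leqslant k$. It* achieves the exponent *$\alpha$ on a problem if its error is at most $q^{\alpha k^2+o(k^2)}$. We write $\alpha_m$ for the supremum of the exponents that a single procedure achieves on all admissible problems with $m$ constraints.*

The classical minima lie on an analytic trajectory, and polynomial extrapolation of them achieves the exponent $\frac12$ (Remark 2.1). The following example shows what is lost when the weights are updated.

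EXAMPLE 1.1. For $\lambda,\theta>0$ and $x>0$,

$$\text{minimize}\quad \frac{\log x}{\lambda\theta}\qquad\text{subject to}\quad\frac1\lambda\Big(1-\frac1x\Big)\geqslant0 .$$

The solution is $x^*=1$, with $u^*=1/\theta$. If the barrier term has coefficient $s$, the minimum is at $x=1+\lambda\theta s$ and the multiplier estimate is $x/\theta$. The classical trajectory is therefore linear in $r$. The modified method gives $x^{(k)}=e_k(\lambda,\theta)$, where

$$e_0=\theta,\qquad e_j=1+\lambda q^je_{j-1}.\tag{1.4}$$

Its trajectory satisfies $\hat x(r)=1+\lambda r\hat x(cr)$. The Taylor series is thus $\sum_i\lambda^ic^{i(i-1)/2}r^i$, which diverges for every $r\neq0$.

Divergence alone does not limit a nonlinear procedure. In this example the data determine $\lambda$ and $\theta$ at once. Our main result is that, on the whole class, no procedure can repair the loss:

$$\frac14+\frac1{4(m+6)}\ \leqslant\ \alpha_m\ \leqslant\ \frac14+\frac1{8\lfloor(m-1)/2\rfloor},\qquad m\geqslant3.\tag{1.5}$$

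In particular $\alpha_m=\frac14+\frac1{4m}+O(m^{-2})$. With many constraints, the modified method can guarantee only about half as many correct digits as the classical method for the same large number of minimizations.

The right-hand inequality follows from Theorem 3.1, which exhibits fixed strongly convex problems on which the error bound holds for all large $k$. The left-hand inequality follows from Theorem 4.1, which analyses an explicit procedure using the multiplier estimates. For linear extrapolation with coefficients independent of the problem, the best exponent is exactly $\frac14$, and one constraint suffices to show this (Theorems 2.1 and 3.2).

The closest earlier results are those of [7] and [8]. Later work on trajectories and higher-order extrapolation, such as [6], [10] and [14], treats paths whose weights do not vary with $r$. We know of no earlier estimate of $\alpha_m$.

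Several of our tools are classical. Error bounds for Richardson extrapolation at geometric nodes go back to [2]. The series in Example 1.1 is the $q$-Euler series [3], and coefficient bounds like (2.7) are familiar for $q$-difference equations [15]. Indistinguishable pairs of problems and least norm interpolation belong to optimal recovery [9], and kernel interpolation is used for extrapolation in [12]. The polynomials in Lemma 3.1 are those of Schur's work on the Rogers–Ramanujan identities [13]. Bounding Krylov residuals through the growth of a resolvent, as in Lemma 4.2, is an idea developed in [11].

Throughout, $C$ denotes a positive constant, independent of $k$ and of the other running indices, whose value may change from line to line.

## 2. Properties of the iteration for admissible problems

For an admissible problem the system

$$\nabla f(\mathbf x)=\sum_iu_i\nabla g_i(\mathbf x),\qquad u_ig_i(\mathbf x)=s_i,\quad i=1,\ldots,m,$$

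has a nonsingular Jacobian at $(\mathbf x^*,\mathbf u^*)$ [4], [8]. It therefore has a locally unique solution $(X(s),U(s))$, holomorphic near $s=0$ in $\mathbb C^m$. For large $j$, the pair $(\mathbf x^{(j)},\mathbf u^{(j)})$ is this solution at $s=q^j\mathbf u^{(j-1)}$.

It is convenient to discard the first few minima and rescale. Given $k$, put $j_0=\lceil\log k\rceil$, $\mu=1+\|\mathbf u^{(k)}\|_\infty$, $\kappa=\mu q^{j_0-1}$, and

$$z_j=q^{j+1}\big(1,\mathbf u^{(j_0+j-1)}/\mu\big),\qquad W(s)=U(\kappa s)/\mu,\qquad F(r,s)=X(\kappa s).\tag{2.1}$$

Let $P$ be the open unit polydisc in the variables $(r,s)\in\mathbb C^{1+m}$. Write $|h|$ for the supremum of the modulus of $h$ on $P$, and $|v|=\sum_l|v_l|$ for a row vector of functions. Let $\partial h$ be the row vector of derivatives with respect to $s$.

For all large $k$, the functions $W$ and $F$ are holomorphic on $2P$, and $\|F-\mathbf x^*\|_\infty\leqslant1$ there. Also $|W_i|\leqslant1$, $|\partial W_i|\leqslant1$, $z_j\in P$, and

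$$\mathbf x^{(j_0+j)}=F(z_j),\qquad z_{j+1}=\Phi(z_j),\qquad\text{where }\ \Phi(r,s)=(qr,\,qrW(s)).\tag{2.2}$$

Only these facts are used below, so our constants are unaffected by the dependence of the scaling on $k$.

REMARK 2.1. If the classical minima converge to $\mathbf x^*$, then those numbered $j_0,\ldots,k$ are the values of $X(q^{j_0-1}r\mathbf 1)$ at $r=q,\ldots,q^{k-j_0+1}$. This function is holomorphic and bounded on the closed unit disc. By Hermite's remainder formula, polynomial extrapolation to $r=0$ has error at most $C\prod_{j=1}^{k-j_0+1}q^j$. This is the exponent $\frac12$.

Let $\mathcal H$ be the Banach space of holomorphic functions on $P$ with finite norm $\|h\|=|h|+|\partial h|$, and let $Th=h\circ\Phi$. We have $\Phi(P)\subset qP$ and $\partial Th=qr(T\partial h)W'$, where $W'$ is the Jacobian of $W$. Hence $\|T\|\leqslant1$, and Schwarz's lemma gives

$$|Th|\leqslant q|h|\quad\text{and}\quad\|Th\|\leqslant q\|h\|\qquad\text{if }h(0)=0.\tag{2.3}$$

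Since $Th$ equals the constant $h(0)$ when $r=0$, we can define

$$Lh=(T^2h-Th)/r .$$

Schwarz's lemma in $r$ gives $|Lh|\leqslant2|h|$, and differentiation gives

$$\partial Lh=q^3r\,(T^2\partial h)(TW')W'-q\,(T\partial h)W'.\tag{2.4}$$

Thus $|T^i\partial Lh|\leqslant2|T^{i+1}\partial h|$ for all $i\geqslant0$. Consequently $\|L\|\leqslant2$ and

$$|\partial L^jh|\leqslant2^j|T^j\partial h|.\tag{2.5}$$

Finally $T(T-q^j)(r^jh)=q^{2j}r^{j+1}Lh$, so by induction

$$T^j\prod_{i=0}^{j-1}(T-q^i)\,h=q^{j(j-1)}r^jL^jh.\tag{2.6}$$

THEOREM 2.1. *For an admissible problem, polynomial extrapolation in $r$ through the last $N=\lfloor(k-j_0)/2\rfloor$ minima has error at most $k^{Ck}q^{k^2/4}$ for all large $k$.*

PROOF. Let $h$ be a component of $F-\mathbf x^*$. By (2.3), $h=(T-1)h_1$, where $h_1=-\sum_{j\geqslant0}T^jh$ and $|h_1|\leqslant1/(1-q)$. With $l=k-j_0-2N+1$, the error in this component is

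$$\Big(T^N\prod_{i=1}^{N-1}\frac{T-q^i}{1-q^i}\,h\Big)(z_l).$$

By (2.6) its modulus is at most $Cq^{N(N-1)}|L^Nh_1|\leqslant C2^Nq^{N(N-1)}$. ∎

We shall also need the expansion of the trajectory. Let $\hat s(r)$ be the unique formal power series without constant term such that $\hat s(qr)=qrW(\hat s(r))$. Put $\hat h(r)=h(r,\hat s(r))=\sum_i\hat h_ir^i$. The map $h\mapsto\hat h$ respects products, and $\widehat{Th}(r)=\hat h(qr)$.

LEMMA 2.1. *Let $h$ be bounded and holomorphic on $P$. Then*

$$|\hat h_i|\leqslant2^iq^{-i^2/2}|h|,\qquad i\geqslant0.\tag{2.7}$$

*If $\hat h_i=0$ for $i<b$, then*

$$|T^jh|\leqslant q^{jb-b^2/2}|h|,\qquad j\geqslant0.\tag{2.8}$$

PROOF. Put $Dh=(Th-h(0))/r$. By Schwarz's lemma $|Dh|\leqslant2q|h|$, and $|Dh|\leqslant q|h|$ if $h(0)=0$. Since $(\widehat{Dh})_i=q^{i+1}\hat h_{i+1}$, we have $(D^ih)(0)=q^{i(i+1)/2}\hat h_i$. This gives (2.7).

Under the second hypothesis, induction gives $T^jh=q^{j(j-1)/2}r^jD^jh$ and $|D^jh|\leqslant q^j|h|$ for $j\leqslant b$. Since $j^2/2\geqslant jb-b^2/2$, this proves (2.8) for $j\leqslant b$. Each further application of $T$ multiplies the factor $r^b$ by $q^b$, which proves it for $j>b$. ∎

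## 3. Demonstration of the lower bound

Let $m\geqslant3$, $p=\lfloor(m-1)/2\rfloor$ and $Q=q^{1/p}$. Fix any $a\in(0,\frac12]$ that is sufficiently small in terms of $q$, and put $a_i=aQ^i$ for $i\geqslant0$. Choose parameters

$$(\lambda_\nu,\theta_\nu)=\begin{cases}(a_{\nu-1},\,1),&1\leqslant\nu\leqslant p,\\ (a_{\nu-p-1},\,1+a),&p<\nu\leqslant2p,\\ (qa,\,1+qa),&2p<\nu\leqslant m.\end{cases}$$

For $x\in\mathbb R^m$ and a bounded real array $t=(t_{l\nu})$, $l\geqslant0$, $0\leqslant\nu\leqslant2p$, define

$$E_\nu(x)=\frac1{1-\lambda_\nu x_\nu},\qquad\rho(x)=\frac{x_mE_m(x)}{E_1(x)},\qquad h_t(x)=\sum_{l\geqslant0}\rho(x)^l\Big(t_{l0}+\sum_{\nu=1}^{2p}t_{l\nu}E_\nu(x)\Big).$$

Our problems have variables $\mathbf x=(x,y)\in\mathbb R^{m+1}$:

$$\text{minimize}\quad\sum_{\nu=1}^m\frac{\log E_\nu(x)}{\lambda_\nu\theta_\nu}+\tfrac12\big(y-h_t(x)\big)^2\qquad\text{subject to}\quad x_\nu\geqslant0,\quad\nu=1,\ldots,m.\tag{3.1}$$

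The domain of the problem functions is the box $\Omega$ given by $|x_\nu|<(1+q)/2$ and $|y|<1$.

For small $a$, the function $\rho$ has maximum modulus less than 1 on the complex polydisc $|x_\nu|\leqslant(3+q)/4$. Hence $h_t$ is analytic, and on $\Omega$ it and its first two derivatives are bounded by $C\|t\|_\infty$. When $t=0$ the objective has a uniformly positive definite Hessian. We can therefore fix $\tau>0$ so that, whenever $\|t\|_\infty\leqslant\tau$, the objective is strongly convex and $|h_t(x)|<1$ on $\Omega$.

The solution of (3.1) is $x^*=0$, $y^*=h_t(0)$. The constraint gradients are orthonormal, and the multipliers $1/\theta_\nu$ lie in $[1/(1+a),1]$. The problem is thus almost perfectly scaled.

Writing $e_j=e_j(\lambda_\nu,\theta_\nu)$, the iterates are

$$x_\nu^{(j)}=q^je_{j-1}/e_j,\qquad u_\nu^{(j)}=e_j/\theta_\nu,\qquad y^{(j)}=h_t(x^{(j)}).\tag{3.2}$$

Indeed $1\leqslant e_j\leqslant1+2a$, so these points lie in $\Omega$. By (1.4) we have $E_\nu(x^{(j)})=e_j$, and substitution shows that they are stationary for the strictly convex functions (1.2). Hence (3.1) is admissible. Because $y-h_t(x)$ vanishes at the iterates, *the data available to a procedure depend on $t$ only through the numbers $y^{(j)}$.*

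Since $e_j(qa,1+qa)=e_{j+1}(a,1)$, we have $\rho(x^{(j)})=q^j$. Let $\mathsf r$ be the sequence $(q^j)_{j\geqslant0}$, and multiply sequences termwise. Then $h_t(x^{(j)})$ is the $j$th term, and $h_t(0)$ is the limit, of the sequence

$$\sum_{l\geqslant0}\mathsf r^l\Big(t_{l0}+\sum_{\nu=1}^{2p}t_{l\nu}\,e(\lambda_\nu,\theta_\nu)\Big).\tag{3.3}$$

We seek such a sequence with many zero terms but a limit that is not too small. Two lemmas provide it.

In this section $T$ denotes the shift, $(Tv)_j=v_{j+1}$. Put $e(\lambda)=e(\lambda,1)$ and $\eta_j(\lambda)=\lambda^jq^{j(j+1)/2}$. Then

$$e(\lambda,\theta)=e(\lambda)+(\theta-1)\eta(\lambda),\qquad Te=1+\lambda q\,\mathsf re,\qquad T\eta=\lambda q\,\mathsf r\eta.\tag{3.4}$$

Define the entire function $\psi(z)=\prod_{i\geqslant1}(1-q^iz)$, and define polynomials $S_j(\lambda)$ by

$$S_0=S_1=1,\qquad S_{j+2}=S_{j+1}-\lambda q^{j+1}S_j.\tag{3.5}$$

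LEMMA 3.1. *Let $a$ be sufficiently small.*

(a) *For $0\leqslant\lambda\leqslant a$, the sequence $S(\lambda)$ is a linear combination of $\psi(T)e(\lambda)$ and $\psi(T)\eta(\lambda)$, with coefficients bounded independently of $\lambda$.*

(b) *Let $N\geqslant1$, and let $v$ be the divided difference of $S(\lambda)$ at $N+1$ distinct points of $[0,a]$. Then $v_j=0$ for $j<2N$, and $|\lim_jv_j|\geqslant\frac12q^{N^2}$.*

PROOF. (a) We have $\psi(T/q)=(1-T)\psi(T)$ and $\psi(T/q)(\mathsf rv)=\mathsf r\,\psi(T)v$ for bounded sequences $v$. Apply $\psi(T/q)$, which annihilates constants, to the last two equations of (3.4). Both $v=\psi(T)e$ and $v=\psi(T)\eta$ are then seen to satisfy $T(1-T)v=\lambda q\,\mathsf rv$. This is the recurrence in (3.5).

As $\lambda\to0$, the initial pairs $(v_0,v_1)$ of these two solutions tend to $\psi(1)(1,1)$ and $(1,0)$. These vectors are independent, and (a) follows.

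(b) By induction, $S_j$ is the sum of $\prod_{i\in A}(-\lambda q^i)$ over the subsets $A$ of $\{1,\ldots,j-1\}$ with no two consecutive elements. Its degree is at most $j/2$, so $v_j=0$ for $j<2N$.

Subtracting $1,3,\ldots,2i-1$ from the ordered elements of such a set of size $i$ leaves a partition into at most $i$ parts. Hence

$$S_\infty(\lambda)=\lim_jS_j(\lambda)=\sum_{i\geqslant0}\frac{(-\lambda)^iq^{i^2}}{(1-q)\cdots(1-q^i)}.$$

Now $\lim_jv_j=S_\infty^{(N)}(\lambda')/N!$ for some $\lambda'\in[0,a]$. The series for this quantity alternates, and its first term has modulus at least $q^{N^2}$. The ratio of the moduli of successive terms is at most $a(N+1)q^{2N+1}/(1-q)$. For small $a$ this is at most $\frac12$ for every $N$. ∎

Put $\beta=\frac14+\frac1{8p}$.

LEMMA 3.2. *For every $k\geqslant1$ there is an array $d$ with $\|d\|_1=1$ such that*

$$h_d(x^{(j)})=0\quad(1\leqslant j\leqslant k),\qquad|h_d(0)|\geqslant C^{-k}q^{\beta k^2}.\tag{3.6}$$

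PROOF. Let $\mathcal M$ be the Banach space of sequences (3.3) with $t\in\ell^1$, normed by the infimum of $\|t\|_1$ over all representations. Multiplication by $\mathsf r$ has norm at most 1. By (3.4) the shift has norm at most 2, so $\psi(T)$ is bounded on $\mathcal M$.

For $0\leqslant i<p$, the choice of parameters gives $\|e(a_i)\|_{\mathcal M}\leqslant1$ and $\|\eta(a_i)\|_{\mathcal M}\leqslant2/a$. Next, $a_{i+p}=qa_i$, and

$$\eta(q\lambda)=\mathsf r\,\eta(\lambda),\qquad e(q\lambda)=1+\lambda q\,\mathsf r\big(e(\lambda)-\eta(\lambda)\big).$$

The second identity follows from $Te(\lambda)=e(q\lambda,1+q\lambda)$ and (3.4). By induction, $\|\eta(a_i)\|_{\mathcal M}\leqslant2/a$ and $\|e(a_i)\|_{\mathcal M}\leqslant6$ for all $i\geqslant0$. Lemma 3.1(a) now gives $\|S(a_i)\|_{\mathcal M}\leqslant C$ for all $i$.

Take $N=\lfloor k/2\rfloor+1$ and

$$v=\sum_{i=0}^N\frac{S(a_i)}{\prod_{0\leqslant l\leqslant N,\ l\ne i}(a_i-a_l)}.$$

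We have $|a_i-a_l|\geqslant a(1-Q)Q^{\min(i,l)}$ and $\sum_{l\neq i}\min(i,l)\leqslant N^2/2$. Therefore $\|v\|_{\mathcal M}\leqslant C^Nq^{-N^2/(2p)}$. By Lemma 3.1(b), $v_j=0$ for $j\leqslant k$, while $|\lim v_j|\geqslant\frac12q^{N^2}$. Represent $v$ by an array of norm at most $2\|v\|_{\mathcal M}$, and normalize that array to obtain $d$. ∎

THEOREM 3.1. *Let $m\geqslant3$, and let the entries of $t$ be independent and uniform on $[-\tau,\tau]$. For every procedure, and for almost every $t$, the error on problem (3.1) is at least $C^{-k}q^{\beta k^2}$ for all large $k$. In particular $\alpha_m\leqslant\beta$.*

PROOF. Fix $k$, take $d$ from Lemma 3.2, and put $\varepsilon=|h_d(0)|$ and $\delta=k^{-4}$. Let $A$ be the set of arrays $t$ with $\|t\|_\infty\leqslant\tau$ for which the $k$th estimate of $y^*$ is in error by less than $\delta\varepsilon/2$.

Two arrays differing by a nonzero integer multiple of $\delta d$ produce the same data, but their values of $y^*$ differ by at least $\delta\varepsilon$. They cannot both belong to $A$. Thus the sets $A+i\delta d$, $0\leqslant i<k^2$, are disjoint.

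Translation by an array $d'$ changes the probability of a set by at most $\|d'\|_1/(2\tau)$. This is because the total variation distance between product measures is at most the sum of the distances between their factors. Hence

$$1\geqslant k^2\Big(\Pr(A)-\frac{k^2\delta}{2\tau}\Big),$$

so $\Pr(A)\leqslant Ck^{-2}$. By the Borel–Cantelli lemma, almost surely the error is at least $\frac12k^{-4}\varepsilon$ for all large $k$. Now apply (3.6). ∎

REMARK 3.1. Higher derivatives at the minima, such as the Hessians computed by Newton's method, do not close the gap in the worst case. Fix $n\geqslant1$ and replace $h_t$ in (3.1) by $\pm\tau'h_d^{\,n}$, with $\tau'$ small and independent of $k$. The two problems, which now depend on $k$, have the same first $k$ minima. Their objectives differ by $2\tau'yh_d^{\,n}$, so their derivatives up to order $n$ agree at those minima. Their solutions differ by at least $C^{-k}q^{n\beta k^2}$. For the classical method, derivatives up to order $n$ determine $n-1$ derivatives of the trajectory, and Hermite extrapolation achieves the exponent $n/2$.

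For linear extrapolation with fixed coefficients, Example 1.1 already shows that the exponent in Theorem 2.1 is the best possible.

THEOREM 3.2. *Let real coefficients $\gamma_{kj}$ be given. For almost every $(\lambda,\theta)\in(0,a]\times[1,2]$, the minima in Example 1.1 satisfy*

$$\Big|\sum_{j=1}^k\gamma_{kj}x^{(j)}-x^*\Big|\geqslant k^{-Ck}q^{k^2/4}\qquad\text{for all large }k.$$

PROOF. Put $\ell(v)=\sum_j\gamma_{kj}v_j-\lim_jv_j$. The error is $A(\lambda)+(\theta-1)B(\lambda)$, where $A=\ell(e(\lambda))$ and $B=\ell(\eta(\lambda))$ are polynomials of degree at most $k$. Let $M$ be the larger of their maximum moduli on $[0,a]$.

We have $T^le(\lambda)=e(q^l\lambda,e_l(\lambda))$ and $T^l\eta(\lambda)=\eta_l(\lambda)\eta(q^l\lambda)$. So $|\ell|\leqslant2M$ on each of these sequences, and Lemma 3.1(a) gives $|\ell(S(\lambda))|\leqslant CM$ on $[0,a]$.

Take the divided difference of order $N=\lfloor k/2\rfloor+1$ at the points $ia/N$, $0\leqslant i\leqslant N$. The moduli of its coefficients sum to $(2N/a)^N/N!\leqslant C^N$. Lemma 3.1(b) therefore gives $M\geqslant C^{-k}q^{k^2/4}$.

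Remez's inequality [1, Section 5.1] implies that a real polynomial of degree at most $k$, with maximum modulus $M$ on an interval, has modulus below $(\delta/4)^kM$ on at most a fraction $\delta$ of the interval. Apply it with $\delta=k^{-2}$, first in $\lambda$ and then, with degree one, in $\theta$. The error is then at least $(\delta/8)(\delta/4)^kM$ outside a fraction $2k^{-2}$ of the parameter set. The Borel–Cantelli lemma completes the proof. ∎

## 4. Demonstration that the bound is nearly attained

We now show that the term of order $1/m$ in $\beta$ is present, with the correct coefficient. The task is to bound $h(0)$ for a function $h\in\mathcal H$ that vanishes at the first few points $z_j$. We return to the notation of Section 2, and for $b\geqslant1$ put

$$\mathcal H_b=\{h\in\mathcal H:\ \widehat{\partial h}=O(r^b)\}.$$

This subspace is defined by $mb$ linear conditions. By (2.4) it is invariant under $L$.

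LEMMA 4.1. *If $h\in\mathcal H_b$, then $\|L^jh\|\leqslant C2^jq^{jb-b^2-b}\|h\|$ for all $j\geqslant0$.*

PROOF. Let $\|h\|=1$. Write $L^jh=A_j+B_j$, where $A_j(r)=(L^jh)(r,0)$. By (2.5) and (2.8),

$$|B_j|\leqslant|\partial L^jh|\leqslant2^jq^{jb-b^2/2}.$$

Since $Lr^i=q^i(q^i-1)r^{i-1}$, Cauchy's estimates show that any bounded holomorphic function $A$ of $r$ alone satisfies

$$|L^jA|\leqslant Cq^{j^2/2}|A|\leqslant Cq^{jb-b^2/2}|A|.$$

Now $A_{j+1}=LA_j+(LB_j)(\cdot,0)$. Hence

$$A_j=L^jA_0+\sum_{i<j}L^{j-1-i}\big[(LB_i)(\cdot,0)\big].$$

The first term is bounded by $Cq^{jb-b^2/2}$, and the $i$th term of the sum by $C2^iq^{(j-1)b-b^2}$. Adding the estimates proves the lemma. ∎

Put $\sigma=1+1/(m+6)$.

LEMMA 4.2. *If $N\geqslant1$ and $h\in\mathcal H$ vanishes at $z_0,\ldots,z_{2N}$, then $|h(z_{2N+1})|\leqslant C^Nq^{\sigma N^2}\|h\|$.*

PROOF. Let $\|h\|=1$. Let $V$ map a function to the column of its values at $z_0$ and $z_1$. For small $w\in\mathbb C$, form the $2\times2$ matrix

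$$G(w)=\sum_{j\geqslant0}w^j\,[\,VL^jh,\ VL^jTh\,].$$

By (2.6), $(L^jh)(z_i)$ is a linear combination of $h(z_{i+j}),\ldots,h(z_{i+2j})$, in which the last coefficient is at least $q^{-j^2}$. The terms of $G$ with $j<N$ therefore vanish. In the coefficient of $w^N$, the top left entry is zero, and both off-diagonal entries have modulus at least $q^{-N^2}|h(z_{2N+1})|$. Thus

$$\det G(w)=\chi w^{2N}+O(w^{2N+1}),\qquad|\chi|\geqslant q^{-2N^2}|h(z_{2N+1})|^2.\tag{4.1}$$

We bound $\chi$ by removing the poles of $\det G$ from a large disc.

Give $\mathbb C^{mb}$ the $\ell^1$ norm, and define $\xi:\mathcal H\to\mathbb C^{mb}$ by

$$(\xi\phi)_{il}=4^{-i}q^{i^2/2}\,(\widehat{\partial_l\phi})_i,\qquad0\leqslant i<b,\quad1\leqslant l\leqslant m.$$

Its kernel is $\mathcal H_b$, and $\|\xi\|\leqslant2$ by (2.7). A right inverse $J$ maps the $(i,l)$ coordinate vector to $4^iq^{-i^2/2}r^is_l$, and $\|J\|\leqslant C^bq^{-b^2/2}$.

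Put $\Lambda=\xi LJ$. By (2.4), $\partial L(r^is_l)=q^ir^iv$ for a row vector $v$ with $|v|\leqslant2$. Applying (2.7) to $v$, we find that column $(i,l)$ of $\Lambda$ has norm at most

$$\sum_{n\geqslant0}4^{-n}q^{((i+n)^2-i^2)/2}\cdot2q^i\cdot2^nq^{-n^2/2}\leqslant4q^i.\tag{4.2}$$

The operators $K=LJ-J\Lambda$ and $1-J\xi$ take values in $\mathcal H_b$ and have norms at most $C^bq^{-b^2/2}$. By Lemma 4.1, the operator $Y(w)=\sum_jw^jL^j$ on $\mathcal H_b$ is holomorphic for $|w|\leqslant R=q^{-b}/4$, with norm at most $C^bq^{-b^2}$. For small $w$,

$$(1-wL)^{-1}=Y(w)(1-J\xi)+\big(J+wY(w)K\big)(I-w\Lambda)^{-1}\xi,$$

as is verified by applying $1-wL$ on the left. It follows that

$$G(w)=G_0(w)+G_1(w)(I-w\Lambda)^{-1}\Xi,\qquad\Xi=[\,\xi h,\ \xi Th\,],$$

where $G_0$ and $G_1$ are holomorphic for $|w|\leqslant R$, with entries bounded by $\Gamma=C^bq^{-3b^2/2}$. Hence

$$\Delta(w)=\det(I-w\Lambda)\det G(w)=\det\begin{bmatrix}I-w\Lambda&-\Xi\\ G_1(w)&G_0(w)\end{bmatrix}$$

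extends holomorphically to that disc.

Divide the last two rows of this matrix by $\Gamma$. By (4.2), column $(i,l)$ then has $\ell^1$ norm at most $3+4Rq^i\leqslant4q^{i-b}$. Each of the last two columns has norm at most 4. Hadamard's inequality gives

$$|\Delta(w)|\leqslant16\,\Gamma^2\prod_{i=0}^{b-1}(4q^{i-b})^m\leqslant C^bq^{-(m+6)b^2/2}.$$

By (4.1), the coefficient of $w^{2N}$ in $\Delta$ is $\chi$. Cauchy's estimate therefore gives

$$|\chi|\leqslant C^{N+b}q^{2Nb-(m+6)b^2/2}.$$

The choice $b=\lceil2N/(m+6)\rceil$ yields $|\chi|\leqslant C^Nq^{2N^2/(m+6)}$. With (4.1) this proves the lemma. ∎

LEMMA 4.3. *If $N\geqslant1$ and $h\in\mathcal H$ vanishes at $z_0,\ldots,z_{2N+1}$, then $|h(0)|\leqslant C^Nq^{\sigma N^2}\|h\|$.*

PROOF. By Lemma 4.2 and the Hahn–Banach theorem, evaluation at $z_{2N+1}$ differs from some combination of the evaluations at $z_0,\ldots,z_{2N}$ by a functional of norm at most $C^Nq^{\sigma N^2}$. In other words, there is a monic polynomial $\pi$ of degree $2N+1$ with

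$$|(\pi(T)\phi)(z_0)|\leqslant C^Nq^{\sigma N^2}\|\phi\|,\qquad\phi\in\mathcal H.\tag{4.3}$$

Factor $\pi=\pi_1\pi_2$ into monic polynomials, where $\pi_2$ contains the roots of modulus at least $(1+q)/2$. Then $|\pi_1(1)|\geqslant C^{-N}$. By (2.3), $\pi_2(T)$ has an inverse of norm at most $C^N$ on the functions vanishing at 0. Put $\phi=\pi_2(T)^{-1}(h-h(0))$ in (4.3). The left side becomes $|\pi_1(1)h(0)|$, and the result follows. ∎

The procedure requires one linear solve. For the points $z_0,\ldots,z_{k-j_0}$ of (2.1), which are known from the data, determine $\omega_j$ from

$$\sum_{j=0}^{k-j_0}\omega_j\prod_{l=0}^m\big(1-\tfrac14z_{il}z_{jl}\big)^{-1}=1,\qquad i=0,\ldots,k-j_0.\tag{4.4}$$

THEOREM 4.1. *For every admissible problem with $m\geqslant1$ constraints, and all large $k$,*

$$\Big\|\sum_{j=0}^{k-j_0}\omega_j\mathbf x^{(j_0+j)}-\mathbf x^*\Big\|_\infty\leqslant k^{Ck}q^{\sigma k^2/4}.$$

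*In particular $\alpha_m\geqslant\frac14+\frac1{4(m+6)}$.*

PROOF. The product in (4.4) is the reproducing kernel of the Hardy space $H^2(2P)$, evaluated at real points. These points are distinct, so the matrix is positive definite. The kernel equals 1 when either argument is 0. Hence $\sum_j\omega_jF_i(z_j)$ is the value at 0 of the orthogonal projection of $F_i$ onto the span of the kernel functions at the $z_j$.

Let $h$ be $F_i$ minus this projection. It vanishes at $z_0,\ldots,z_{k-j_0}$, and its Hardy norm is at most $|x_i^*|+1$. Cauchy's estimates give $\|h\|\leqslant C$. The error in the $i$th component has modulus $|h(0)|$, and Lemma 4.3 applies with $N=\lfloor(k-j_0-1)/2\rfloor$. ∎

Theorems 3.1 and 4.1 together prove (1.5).

REMARK 4.1. The loss comes from updating the weights indefinitely. Suppose they are frozen at $\mathbf u^{(k_0)}$ and the minima still converge to $\mathbf x^*$. The minima then lie eventually on the analytic curve $X(r\mathbf u^{(k_0)})$, and the argument of Remark 2.1 restores the exponent $\frac12$. For active constraints, $g_i(\mathbf x^{(k)})/r_k\to u_i^{(k_0)}/u_i^*$. So the scaling advantage identified in [8] is largely kept once $\mathbf u^{(k_0)}$ is accurate.

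REMARK 4.2. Our results are asymptotic and assume exact minimization and arithmetic. They do not conflict with the computations in [8], where scaling is decisive at moderate accuracy, and they make no claim about degenerate problems. The exact value of $\alpha_m$ for fixed $m$ is not determined here.
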